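\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newcommand{\DLS}{\ensuremath{\textsf{DL-S}^\ast}}
\newcommand{\CLF}{\ensuremath{\textsf{CL-F}^\ast}}
\newcommand{\CLP}{\ensuremath{\textsf{CL-P}^\ast}}
\newcommand{\lup}{{\Uparrow}}
\newcommand{\ldown}{{\Downarrow}}
\newcommand{\lright}{{\Rightarrow}}
\newcommand{\lleft}{{\Leftarrow}}
\newcommand{\here}[1]{\mathsf{h}_{#1}}
\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\Conf}{\mathit{Conf}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Counters as coordinates:\\
a short proof that the dynamic logic of space\\ is not computably enumerable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Balbiani, Fern\'andez-Duque and Lorini that the dynamic logic of the integer plane, and already its compass fragment without agents, is not computably enumerable. We read the coordinates of a point as the counters of a two-counter machine and write a formula which is satisfiable exactly when the machine visits finitely many configurations. The same formula serves for arbitrary and for bounded models, and the only result assumed is the undecidability of the halting problem for these machines. We also simplify the proof that the compass fragment without atomic propositions has small models and a satisfiability problem in {\sc NP}.
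\end{abstract}

\section{Introduction}

Logics for agents that live in a physical environment need models in which this environment is explicit. With multi-agent planning and robotics in mind, Balbiani, Fern\'andez-Duque and Lorini \cite{BFL} interpreted propositional dynamic logic on the grid $\mathbb Z\times\mathbb Z$. Their central result on the logic so obtained, $\DLS$, is that its valid formulas are not computably enumerable (c.e.). This holds already for the compass logic of facts $\CLF$, both over all models and over bounded models \cite[Theorems 1 and 2]{BFL}, and it motivates their search for decidable fragments.

The difficult part of these theorems is imported in \cite{BFL} from the theory of products of modal logics. The first is derived from \cite[Theorem 5.38]{GKWZ}, and the second is sketched as an adjustment of the Turing machine reduction behind \cite[Corollary 7.18]{GKWZ}. The standard short argument for logics of the infinite grid uses Harel's recurring tilings \cite{Harel}. Its last step is easy, but it rests on the $\Sigma^1_1$-hardness of recurrence for nondeterministic Turing machines and on a simulation of these machines by tiles. Finite models call for a different problem; see \cite{GJ} for both arguments in a dynamic logic. One can also describe a halting Turing computation directly, one row per step, but must then arrange that cells carry unique symbols and that the tape is copied correctly from row to row. Hampson and Kurucz \cite{HK}, who work in weaker languages without next-step modalities, replace tiles by counter machines. They too devote one axis to time, and they represent a counter by the number of marked points in a column.

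The proof in this paper does not represent time, a tape, or tiles. The state $q$ being true at the point $(x,y)$ stands for the configuration $(q,x,y)$, so that an instruction becomes one or two implications. This representation is not ours: it is the modal form of the encoding of two-register machines by first-order Krom and Horn formulas due to Aanderaa and B\"orger (see \cite[Section 2.1]{BGG}). Used in the classical way, it reduces halting to validity, which does not prevent validity from being c.e. Our observation is that two more conjuncts express that the set of marked configurations is \emph{finite}, and that this suffices. Since any superset of an infinite set is infinite, spurious marks do no harm. Thus no uniqueness conditions or auxiliary atoms are needed, and bounded models need no separate treatment.

Section~\ref{sec:space} recalls the logics, and Section~\ref{sec:undec} contains the whole proof. Section~\ref{sec:positions}, which is independent of it, gives a shorter proof of the positive counterpart in \cite{BFL}: satisfiability for the compass logic of positions $\CLP$ is in {\sc NP}. Section~\ref{sec:perspectives} discusses the limits of the method.

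\section{Space}\label{sec:space}

The notions in this section are those of \cite{BFL}.

\subsection{Syntax}

Let $\Atm$ be a countably infinite set of atomic propositions and $\Agt$ a finite set of agents. The programs and formulas of $\mathcal L_{\DLS}$ are given by
\begin{align*}
\alpha &::= \lup\mid\ldown\mid\lright\mid\lleft\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid{?\varphi}\\
\varphi &::= p\mid\here i\mid\neg\varphi\mid\varphi\wedge\varphi\mid[\alpha]\varphi
\end{align*}
with $p\in\Atm$ and $i\in\Agt$. We write $\langle\alpha\rangle$ for $\neg[\alpha]\neg$, $|\varphi|$ for the length of $\varphi$, and $\deg(\varphi)$ for its modal depth.

The \emph{compass programs} are $\lup,\ldown,\lright,\lleft$ and $\lup^*,\ldown^*,\lright^*,\lleft^*$. Among the formulas that use only these programs, those without atoms $\here i$ form the language $\mathcal L_{\CLF}$, and those without atomic propositions form $\mathcal L_{\CLP}$.

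\subsection{Semantics}

\begin{definition}[Spatial model]
A \emph{spatial model} $M=(\mathcal P,\mathcal V)$ consists of functions $\mathcal P\colon\Agt\to\mathbb Z^2$ and $\mathcal V\colon\mathbb Z^2\to2^{\Atm}$. It is \emph{bounded} if some square $[-n,n]^2$ contains every $\mathcal P(i)$ and every point at which $\mathcal V$ is nonempty.
\end{definition}

The atom $p$ is true at $(x,y)$ if $p\in\mathcal V(x,y)$, and $\here i$ is true at $\mathcal P(i)$ only. The connectives are classical, and $[\alpha]\varphi$ is true at a point if $\varphi$ is true at all points to which $\alpha$ leads from it. The programs $\lup,\ldown,\lright,\lleft$ lead from $(x,y)$ to $(x,y+1)$, $(x,y-1)$, $(x+1,y)$, $(x-1,y)$, respectively. The four program constructs denote composition, union, reflexive transitive closure, and the identity on the points where $\varphi$ is true.

A formula is \emph{valid over} a class of models if it is true at all points of all models in the class, and \emph{satisfiable} if it is true at some point of some model. By translating the model, we can always take this point to be the origin.

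\section{Undecidability}\label{sec:undec}

\begin{definition}[Two-counter machine]
A \emph{machine} $A$ has a finite set $Q\subseteq\Atm$ of states, an initial state $q_0$, and counters $x,y$ with values in $\mathbb N=\{0,1,\ldots\}$. Each state carries at most one instruction, which has one of the following forms, where $c$ is a counter and $r,s\in Q$:
\begin{itemize}
\item $\mathsf{inc}(c,r)$: add $1$ to $c$ and go to $r$;
\item $\mathsf{dec}(c,r,s)$: if $c>0$, subtract $1$ from $c$ and go to $r$; otherwise go to $s$.
\end{itemize}
A \emph{configuration} is a triple in $Q\times\mathbb N\times\mathbb N$. The run of $A$ starts in $(q_0,0,0)$, and \emph{halts} if it reaches a state with no instruction. The set of configurations that it visits is denoted by $\Reach(A)$.
\end{definition}

By Minsky's theorem \cite[Chapter 14]{Minsky}, it is undecidable whether a given machine halts. As the set of halting machines is c.e., the set of non-halting machines is not.

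Write $\Box$ for $[\lright^*][\lup^*]$. Seen from the origin, $\Box$ ranges over $\mathbb N^2$, while $[\lup^*]$ and $[\lright^*]$ range over the points of $\mathbb N^2$ with $x=0$ and with $y=0$, respectively. We translate the instruction at the state $q$ as follows:
\[
\begin{array}{l@{\qquad}l}
\mathsf{inc}(x,r) & \Box(q\to[\lright]r)\\[2pt]
\mathsf{inc}(y,r) & \Box(q\to[\lup]r)\\[2pt]
\mathsf{dec}(x,r,s) & \Box([\lright]q\to r)\wedge[\lup^*](q\to s)\\[2pt]
\mathsf{dec}(y,r,s) & \Box([\lup]q\to r)\wedge[\lright^*](q\to s).
\end{array}
\]
Let $\mathit{step}$ be the conjunction of the translations of all instructions of $A$, let $\mathit{empty}=\Box\bigwedge_{q\in Q}\neg q$, and put
\[
\varphi_A\;=\;q_0\wedge\mathit{step}\wedge\langle\lright^*\rangle\mathit{empty}\wedge\langle\lup^*\rangle\mathit{empty}.
\]

\begin{lemma}\label{lem:main}
If $\varphi_A$ is satisfiable, then $\Reach(A)$ is finite. If $\Reach(A)$ is finite, then $\varphi_A$ is satisfiable in a bounded model.
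\end{lemma}

\begin{proof}
For a model $M$, let
\[
\Conf(M)=\{(q,x,y)\in Q\times\mathbb N\times\mathbb N: q\in\mathcal V(x,y)\},
\]
and evaluate $\varphi_A$ at the origin. The first conjunct says that $(q_0,0,0)\in\Conf(M)$. The second says that $\Conf(M)$ is closed under the steps of $A$. Indeed, the translation of $\mathsf{inc}(x,r)$ expresses closure under $(q,x,y)\mapsto(r,x+1,y)$, that of $\mathsf{dec}(x,r,s)$ expresses closure under $(q,x+1,y)\mapsto(r,x,y)$ and $(q,0,y)\mapsto(s,0,y)$, and likewise for the other counter. The third conjunct says that, for some $a$, no $(q,x,y)\in\Conf(M)$ has $x\geq a$. The fourth says the same of $y$. Hence $\varphi_A$ is true at the origin if and only if $\Conf(M)$ is a finite set which contains $(q_0,0,0)$ and is closed under steps.

Any such set includes $\Reach(A)$, which proves the first claim. For the second, put $\mathcal V(x,y)=\{q:(q,x,y)\in\Reach(A)\}$ and place the agents, if any, at the origin. This model $M$ is bounded, and $\Conf(M)=\Reach(A)$ is a set of the required kind.
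\end{proof}

\begin{theorem}\label{thm:main}
Let $\mathbf K$ be the class of all spatial models, the class of bounded spatial models, or any class in between. The set of formulas of $\mathcal L_{\CLF}$ valid over $\mathbf K$ is not computably enumerable.
\end{theorem}

\begin{proof}
Being deterministic, a machine $A$ fails to halt if and only if its run repeats a configuration or $\Reach(A)$ is infinite. The first condition is c.e., by simulating the run. By Lemma~\ref{lem:main}, the second holds if and only if $\neg\varphi_A$ is valid over $\mathbf K$. Since $\varphi_A$ is computable from $A$, an enumeration of the valid formulas would give an enumeration of the non-halting machines, and there is none.
\end{proof}

Since $\mathcal L_{\CLF}$ is a decidable subset of $\mathcal L_{\DLS}$, the result passes to the full language.

\begin{corollary}\label{cor:main}
For $\mathbf K$ as in Theorem~\ref{thm:main}, the set of formulas of $\mathcal L_{\DLS}$ valid over $\mathbf K$ is not computably enumerable. In particular, satisfiability over $\mathbf K$ is undecidable.
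\end{corollary}

This establishes Theorems 1 and 2 and Corollary 1 of \cite{BFL}. As in that paper, two perpendicular directions are enough: $\varphi_A$ uses only $\lright,\lup,\lright^*,\lup^*$.

\paragraph{Remark.} Little is concealed in the restriction to two counters. For the reader who defines computability by machines with any number of counters $c_1,\ldots,c_m$, here is Minsky's reduction. Any input can be loaded by initial increments. Let $p_j$ be the $j$th prime, set $x$ to $1$, and maintain $x=\prod_jp_j^{c_j}$ and $y=0$ between simulated steps. To increment $c_j$, empty $x$, adding $p_j$ to $y$ for each unit removed, and move $y$ back into $x$. To test and decrement $c_j$, move $x$ into $y$ while counting modulo $p_j$ in the state. If the remainder is nonzero, then $c_j=0$, and we move $y$ back. Otherwise we empty $y$, adding $1$ to $x$ for every $p_j$ units removed.

\section{Compass logic of positions}\label{sec:positions}

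For formulas of $\mathcal L_{\CLP}$ the valuation is irrelevant, so in this section a model is just a function $\mathcal P$. We write $x_i$ for the first coordinate of $\mathcal P(i)$. As in \cite[Section 6]{BFL}, we obtain small models by shrinking the gaps between agents. Instead of bounded bisimulations, we use the contraction argument familiar from linear temporal logic (cf.\ \cite{SC}), applied to two adjacent columns.

\begin{definition}[Break]
Given $\mathcal P$, an integer $c$ is a \emph{break} of $\psi$ if, for some $y$, the truth values of $\psi$ at $(c,y)$ and $(c+1,y)$ differ.
\end{definition}

\begin{lemma}\label{lem:breaks}
Each break of $\psi\in\mathcal L_{\CLP}$ lies in $[x_i-\deg(\psi)-1,\,x_i+\deg(\psi)]$ for some agent $i$ occurring in $\psi$.
\end{lemma}

\begin{proof}
By induction on $\psi$. The breaks of $\here i$ are $x_i-1$ and $x_i$. Connectives and vertical modalities are evaluated column by column, so they create no new breaks. If $c$ is a break of $[\lright]\chi$, then $c+1$ is a break of $\chi$. If $[\lright^*]\chi$ has different values at $(c,y)$ and $(c+1,y)$, then $\chi$ is false at the first point and true at the second, so $c$ is a break of $\chi$. The cases of $\lleft$ and $\lleft^*$ are symmetric.
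\end{proof}

\begin{lemma}\label{lem:merge}
Suppose that $c$ is not a break of any subformula of $\varphi\in\mathcal L_{\CLP}$, including $\varphi$ itself. Let $\rho(x)=x$ for $x\leq c$ and $\rho(x)=x-1$ for $x>c$, and obtain $\mathcal P'$ from $\mathcal P$ by applying $\rho$ to first coordinates. Then, for all subformulas $\psi$ of $\varphi$ and all $(x,y)$,
\[
\mathcal P,(x,y)\models\psi\iff\mathcal P',(\rho(x),y)\models\psi.
\]
\end{lemma}

\begin{proof}
By induction on $\psi$. For $\here i$, the hypothesis gives $x_i\notin\{c,c+1\}$, and $\rho$ identifies no integers other than these two. Connectives and vertical modalities are immediate. For $[\lright^*]\chi$, note that $\rho$ maps the integers $\geq x$ onto the integers $\geq\rho(x)$. For $[\lright]\chi$ and $x\neq c$, use $\rho(x+1)=\rho(x)+1$. The case $x=c$ then follows from the case $x=c+1$, because $c$ is not a break of $[\lright]\chi$ and $\rho(c)=\rho(c+1)$. The cases of $\lleft^*$ and $\lleft$ are symmetric, with the roles of $c$ and $c+1$ exchanged.
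\end{proof}

\begin{theorem}
Every satisfiable $\varphi\in\mathcal L_{\CLP}$ is true at the origin of a model in which all coordinates of agents have absolute value at most $2|\varphi|^2$. The satisfiability problem for $\mathcal L_{\CLP}$ is in {\sc NP}.
\end{theorem}

\begin{proof}
Let $k$ be the number of agents occurring in $\varphi$, let $d=\deg(\varphi)$, and put $B=2k(d+1)\leq2|\varphi|^2$. Among the models satisfying $\varphi$ at the origin, choose one that minimizes the sum of the absolute values of the agents' coordinates. By Lemma~\ref{lem:breaks}, at most $B$ integers are breaks of subformulas of $\varphi$. So, if some $x_i>B$, then Lemma~\ref{lem:merge} applies to some $c\in\{0,\ldots,x_i-1\}$. The corresponding $\rho$ fixes $0$, increases no absolute value and decreases that of $x_i$, against minimality. Hence $x_i\leq B$ for all $i$. The other three bounds follow by reflecting or exchanging the axes in both the model and the formula.

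To decide satisfiability, guess positions in $[-B,B]^2$ for the $k$ agents, and put $N=B+d+1$. By Lemma~\ref{lem:breaks} and its analogue for rows, each subformula has the same value at any point as at the nearest point of $[-N,N]^2$. We can therefore tabulate the subformulas on this square, from the smallest to the largest. The value of $[\lright]\chi$ at $(x,y)$ is that of $\chi$ at $(\min(x+1,N),y)$, and the value of $[\lright^*]\chi$ is the conjunction of those of $\chi$ at $(z,y)$ for $x\leq z\leq N$. The other directions are symmetric, and atoms and connectives are evaluated pointwise. This yields the value of $\varphi$ at the origin in polynomial time.
\end{proof}

\section{Perspectives}\label{sec:perspectives}

\paragraph{Higher undecidability}
Over the class of all models, recurring tilings give more than the theorem stated in \cite{BFL}: they show that validity is $\Pi^1_1$-hard. Our reduction does not give this, since it asks only for a finite set of configurations. This is also the reason why it applies to bounded models without change.

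\paragraph{Weaker languages}
The formula $\varphi_A$ uses the next-step modalities $[\lright]$ and $[\lup]$, which are available in $\CLF$. It therefore does not replace the more delicate arguments of \cite{GKWZ,HK} for languages that lack them. It would be interesting to know whether reading counters as coordinates shortens those arguments too.

\end{document}
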